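# The Time–Sample Trade-off of Variable Selection for Gaussian Kernel Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of selecting $d$ out of $D$ variables, together with their bandwidths, for a two-sample test based on the Gaussian kernel maximum mean discrepancy (MMD). The two distributions are arbitrary, except that some selection has constant MMD. Exhaustive search then succeeds with $O(d\log D)$ samples. We determine how much computation additional samples can save. With $n=\exp(d^\beta)$ samples, $0<\beta\le1/4$, and $\log D=d^{o(1)}$, our algorithm runs in time $\exp(d^{1-2\beta+o(1)})$ and yields a test whose power tends to one. Known polynomial approximation techniques give only the exponent $1-\beta$. We prove that $1-2\beta$ is optimal under the subexponential hardness of noisy XOR, even for binary data and with no limit on the number of selected variables. Under the same assumption, polynomial-time selection needs $\exp(d^{1/3-o(1)})$ samples before the MMD statistic rises above its noise.

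## 1. Introduction

A two-sample test decides whether two collections of observations come from the same distribution. In high dimension, one also wants a small group of variables that exhibits the difference. A common approach is to optimize the coordinate weights of a kernel on training data and then test with that kernel on fresh data.

Wang, Dey and Xie [1] formulated this as MMD maximization under a cardinality constraint. They gave algorithms with guarantees for an additive kernel, which sees only one-dimensional marginals. For the Gaussian kernel they showed that about $d\log(D/d)$ training samples suffice, but they could treat the optimization only heuristically. They observed that tractability and statistical strength appear to conflict, and they left efficient algorithms and the choice of bandwidth open.

In this paper, we quantify that conflict. The bandwidth is optimized along with the variables, and we make no assumption on smoothness or on the dependence between coordinates. Our contributions are the following.

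- On the algorithmic side, if some $d$-sparse Gaussian kernel has constant squared MMD, we find one with squared MMD at least $e^{-k}$ in time $\exp(\widetilde O(d/k^2))$, for $k$ up to $d^{1/4}$ (Sections 4 and 5). The output may have to contain $\Omega(d/k)$ variables, far more than can be enumerated in this time.
- On the hardness side, we show that the exponent $d/k^2$ cannot be improved by any power of $d$ unless noisy XOR has unexpectedly fast algorithms. A weaker bound of the same form follows from the exponential time hypothesis (Section 6).
- Together, these results show that the optimal running time $\mathsf T$ and the sample size $n$ satisfy
$$\log\mathsf T\cdot(\log n)^2=d^{\,1+o(1)}\qquad\text{when }\log n=d^\beta,\ 0<\beta\le1/4.$$

**Notations.** We write $[M]=\{1,\dots,M\}$, and $x^{(s)}$ for the $s$-th coordinate of a data or weight vector. The marginal of $\mu$ on a set $T$ of coordinates is $\mu_T$. Logarithms are natural, and $\widetilde O$ hides powers of $\log(D/\epsilon)$. We often use the Chernoff bound $\mathbb P(X\ge z)\le(e\,\mathbb EX/z)^z$ for binomial or Poisson $X$.

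### Related work

**Kernel selection.** Optimizing coordinate weights for MMD tests was studied in [3, 4, 5]. Earlier computational trade-offs for kernel tests [6, 7] concern the cost of evaluating the statistic for a given kernel. We study the cost of finding the kernel.

**Polynomial approximation.** A product kernel is a randomized conjunction. Conjunctions of $d$ bits have approximating polynomials of degree $\widetilde O(d/k)$ and coefficient weight $e^k$, for $k\le\sqrt d$ [8, 9]. Enumerating monomials therefore solves our problem in time $\exp(\widetilde O(d/k))$, which is the best bound we know to follow from earlier work. No search over smaller subsets can succeed in general [10, 11].

**Learning conjunctions.** Diakonikolas, Kane and Ren [12] and Chen, Patel and Servedio [13] agnostically learn conjunctions in time $\exp(\widetilde O(D^{1/3}))$. They guess examples that satisfy the target and then use polynomial regression. Their exponent depends on the ambient dimension, and their output is not a conjunction. Our *row moves* combine their guessing idea with Littlestone's multiplicative updates [14]. Our *path moves* are in the spirit of boosting proofs of dense model theorems [15]. The main new ingredient is the expansion in Lemma 2, which the path moves make possible.

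**Hardness.** Moment matching was combined with label cover in [16] to show that weakly learning conjunctions by halfspaces is NP-hard. We use the secret-sharing view of approximate degree [17, 18]. We also use the idea of hiding a non-expanding set in a random structure [19, 20].

## 2. Background

For a weight vector $w\in\mathbb R_+^D$, define the Gaussian kernel
$$K_w(x,y)=\exp\Big(-\sum_{s\in[D]}w^{(s)}\big(x^{(s)}-y^{(s)}\big)^2\Big).$$
The kernel of [1] with coefficient vector $z$ and bandwidth $\sigma$ has $w^{(s)}=(z^{(s)})^2/(2\sigma^2)$. Optimizing both amounts to searching over $\mathcal W_d=\{w\in\mathbb R_+^D:\|w\|_0\le d\}$.

**Definition 1 (Maximum Mean Discrepancy [2]).** The squared MMD of distributions $\mu,\nu$ is
$$\Delta(w)=\mathrm{MMD}^2(\mu,\nu;K_w)=\iint K_w\,\mathrm d(\mu-\nu)\,\mathrm d(\mu-\nu).$$

Given $n\ge2$ samples $x_i\sim\mu$ and $y_i\sim\nu$, let
$$H_{ij}=K_w(x_i,x_j)+K_w(y_i,y_j)-K_w(x_i,y_j)-K_w(y_i,x_j).$$
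The unbiased estimator $\widehat\Delta_n(w)$ is the average of $H_{ij}$ over $i\ne j$. Here $H_{ij}$ is an inner product of two independent feature differences, each of squared norm at most $2$. Thus $\mathrm{Var}(\mathbb E[H_{12}\mid x_1,y_1])\le2\Delta(w)$ and $\mathrm{Var}(H_{12})\le4$. The variance formula for U-statistics gives
$$\frac{2\,\mathrm{Var}(H_{12})}{n^2}\le\mathrm{Var}\,\widehat\Delta_n(w)\le\frac{8\Delta(w)}n+\frac{16}{n^2}.\tag{1}$$

## 3. Formulation

For $d\le D$ and $0<\epsilon\le1/2$, let $\mathcal P(D,d,\epsilon)$ be the class of pairs $(\mu,\nu)$ with $\Delta(w)\ge\epsilon$ for some $w\in\mathcal W_d$. Data have finite precision: after rescaling, all entries are integers of absolute value at most $2^D$.

Two criteria are used to judge a kernel. One is $\Delta(w)$ itself. The other is the signal-to-noise ratio
$$\mathrm{SNR}_n(w)=\Delta(w)\big/\big(\mathrm{Var}\,\widehat\Delta_n(w)\big)^{1/2},$$
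with $0/0=0$. It is the finite-sample form of the power criterion in [1, 3].

**Definition 2 (Successful Selection).** A randomized algorithm with sample access to $\mu,\nu$ is *$n$-successful* if, for every pair in $\mathcal P(D,d,\epsilon)$, it returns with probability at least $2/3$ a vector $w\in\mathbb R_+^D$ such that $\Delta(w)\ge1/n$ or $\mathrm{SNR}_n(w)\ge1$.

Our algorithm meets both criteria, and our lower bounds exclude either one. The sharp lower bound relies on the following form of the sparse LPN assumption [19, 21].

**Assumption 1 (Noisy XOR).** Draw $q^3$ independent uniform subsets $I_j\subseteq[q]$ of size $a$. In the null case, attach a uniform bit to each subset. In the planted case, attach $\bigoplus_{i\in I_j}z_i$ for a uniform secret $z\in\{0,1\}^q$, flipped independently with probability $1/10$. For every $\delta>0$ there is a constant $a$ such that no randomized algorithm of running time $\exp(q^{1-\delta})$ distinguishes the two cases with advantage $1/\log^2q$ for all large $q$.

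Known algorithms take time $\exp(q^{1-4/(a-2)+o(1)})$ [22, 23], and sum-of-squares lower bounds match this [24].

**Theorem 1 (Time–Sample Trade-off).** *Fix $\beta\in(0,1/4]$ and $\epsilon\in(0,1/20]$. Let $d\to\infty$ and $n=\lceil\exp(d^\beta)\rceil$.*

(I) *If $\log D=d^{o(1)}$, there is an $n$-successful algorithm that uses $n$ training samples, selects at most $d$ variables, and runs in time $\exp(d^{1-2\beta+o(1)})$.*

(II) *Under Assumption 1, for every $\eta>0$ there is an integer $A$ such that, for $D=d^A$, no algorithm of running time $\exp(d^{1-2\beta-\eta})$ is $n$-successful for all large $d$. This holds however many training samples it draws and however many variables it selects.*

Part (I) follows from Corollary 1 and Part (II) from Theorem 4.

## 4. Algorithm

### 4.1 The sparse product subproblem

We first isolate the optimization problem. Let $(\Omega,P)$ be a finite probability space, whose points we call *rows*. We are given $\psi:\Omega\to[-1,1]$ and *columns* $\kappa_1,\dots,\kappa_M:\Omega\to[0,1]$. For a multiset $T$ of columns, let $\kappa_T=\prod_{c\in T}\kappa_c$ and $F(T)=\mathbb E[\psi\kappa_T]$. The subproblem is
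$$\max_{|T|\le d}|F(T)|.\tag{SPS}$$

**Theorem 2 (Approximation Guarantee for (SPS)).** *Suppose $|F(S)|\ge\gamma$ for some set $S$ with $|S|\le d\le M$. Let $\ell=\lceil\log(200M/\gamma)\rceil$ and $\max\{1,\log(1/\gamma)\}\le k\le d^{1/4}$. With probability at least $1-e^{-2d}$, one can find a multiset $T$ with $|T|\le d$ and $|F(T)|\ge e^{-k}$ using $|\Omega|\exp(\ell^{O(1)}d/k^2)$ arithmetic operations.*

Let $r=\lfloor k/(10^4\ell^4)\rfloor$. If $r<10^5\ell^4$, then $k=\ell^{O(1)}$ and exhaustive search proves the theorem. From now on we assume $r\ge10^5\ell^4$ and set
$$L=r^2,\qquad t=1920\,r\ell^2,\qquad\theta=\frac{t\ell}{4L}.$$

### 4.2 Calibrating a proxy for the support

The algorithm maintains a positive vector $u\in\mathbb R^M$ that stands in for the indicator of $S$. Define
$$\xi_c=1-\kappa_c,\qquad Y=\sum_cu_c\xi_c,\qquad E=\{Y\le32L\}.$$
For a sequence $\mathbf c=(c_1,\dots,c_s)$ of columns, let $\mathbf c_{\le i}$ be its prefix of length $i$. Define, with $0/0=0$,
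$$\rho_c(\mathbf c)=\frac{\mathbb E[1_E\,\xi_{c_1}\cdots\xi_{c_s}\,\xi_c]}{\mathbb E[1_E\,\xi_{c_1}\cdots\xi_{c_s}]},\qquad A_c(\mathbf c)=\sum_{i=0}^s\rho_c(\mathbf c_{\le i}).$$
These quantities are computable from $u$ and the data. We use two updates, each applied to all $c\in[M]$.

- A **row move** at $\omega\in\Omega$ multiplies $u_c$ by $1-\xi_c(\omega)/2$.
- A **path move** at $\mathbf c\in[M]^{t-1}$ multiplies $u_c$ by $1+\min\{1,A_c(\mathbf c)\}$.

> **Algorithm 1 (one trial for (SPS))**
> 1. Set $u_c=1/M$ for all $c$.
> 2. Repeat at most $d$ times: with probability $1/3$ each, make a row move at $\omega\sim P$, make a path move at a uniform $\mathbf c$, or leave the loop.
> 3. Draw a multiset $J$ that contains each $c$ an independent $\mathrm{Poisson}(\theta u_c)$ number of times.
> 4. Draw $3t^2$ independent uniform elements of $[M]\cup\{\text{blank}\}$. Let $T$ be the multiset of non-blank ones.
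> 5. Return the multiset sum $J+T$ if its size is at most $d$.

We run many independent trials and keep the output with the largest $|F|$. The analysis has two parts.

**Lemma 1 (Calibration).** *With probability at least $\frac13\exp(-4d\ell^2/L)$, Step 2 ends at a vector $u$ such that*

(C1) $\|u\|_1\le2d\ell$;

(C2) $\mathbb E[\kappa_S\,1\{Y>L\}]\le\gamma/4$;

(C3) $\sum_{c\in S}\min\{1,A_c(\mathbf c)\}\le128\,tL$ *for every* $\mathbf c\in[M]^{t-1}$.

**Lemma 2 (Short Expansion).** *If (C3) holds, there is a function $G=\sum_T\alpha_T\kappa_T$, summed over sets $T\subseteq S$ with $|T|\le2t^2$, such that*
$$\sum_T|\alpha_T|\le e^{(2t-1)\ell}\qquad\text{and}\qquad\mathbb E\big[1_E\,|\kappa_S-G|\big]\le\gamma/8.$$

The proof idea is as follows. By (C2), the signal lies on rows where $Y$ is small, and the factor $\kappa_J$ suppresses the other rows. If $\sum_{c\in S}\xi_c$ were $O(L)$ throughout $E$, a Chebyshev polynomial of degree about $\sqrt L$ would approximate $\kappa_S$. However, $Y$ gives no such pointwise bound, and rows of exponentially small probability can ruin the approximation.

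We therefore damp the polynomial by a subsample of $S$ and expand the damping factor by inclusion–exclusion. Along each branch of the expansion, columns that have become too likely are kept as an unexpanded product. Condition (C3) shows both that few columns are kept and that the expansion of the others converges quickly.

## 5. Statistical Properties

To apply Theorem 2, we take rows to be pairs of observations and columns to be one-dimensional Gaussian kernels.

**Theorem 3 (Guarantee for Gaussian Kernel Selection).** *Let $(\mu,\nu)\in\mathcal P(D,d,\epsilon)$ and $\log(16/\epsilon)\le k\le d^{1/4}$. From $O(e^kd\log(D/\epsilon))$ training samples, one can compute in time $\exp(\widetilde O(d/k^2))$ a vector $\hat w\in\mathcal W_d$ such that $\Delta(\hat w)\ge e^{-k}$ with probability at least $1-e^{-d}$.*

**Corollary 1 (Testing Power).** *In the setting of Theorem 1(I), compute $\hat w$ with $k=d^\beta/2$. Fix $\alpha\in(0,1)$ and reject when $\widehat\Delta_n(\hat w)>4/(n\sqrt\alpha)$ on $n$ fresh samples. This test has level $\alpha$, and its type-II error is $O(n^{-1/2})$ uniformly over $\mathcal P(D,d,\epsilon)$. Moreover, with probability at least $1-e^{-d}$, we have $\Delta(\hat w)\ge n^{-1/2}$ and $\mathrm{SNR}_n(\hat w)=\Omega(n^{1/4})$.*

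**Remark 1 (Variance Regularization).** The population objective of [1] is $\Delta-\lambda\sigma^2_{\mathcal H_1}$, where $\sigma^2_{\mathcal H_1}=4\mathrm{Var}(\mathbb E[H_{12}\mid x_1,y_1])\le8\Delta$. For $0\le\lambda\le1/16$ it lies between $\Delta/2$ and $\Delta$, so both parts of Theorem 1 apply to it.

## 6. Computational Lower Bounds

Both lower bounds pass through one combinatorial problem.

**Definition 3 (Keyed System).** A keyed system has $d$ slots, $D$ columns, and a set of keys with nonnegative weights. Each column belongs to one slot and carries keys of total weight at most $1$. For a set $T$ of columns, $\mathrm{wt}(T)$ is the weight of the union of their keys. The system is

- *tight* if some set $S$ with one column from each slot has $\mathrm{wt}(S)\le1/5$;
- *$k$-spread* if every $T$ that meets at least $d/(C_0k)$ slots has $\mathrm{wt}(T)\ge4k$.

Here $C_0$ is an absolute constant, fixed in Section EC.3.

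**Proposition 1 (Reduction to Variable Selection).** *Let $k=\lceil\log(32n)\rceil$. Suppose an algorithm of running time $\mathsf T$ is $n$-successful on the binary instances in $\mathcal P(D,d,1/20)$. Then some algorithm of running time $\mathrm{poly}(\mathsf T,n,D)$ accepts tight systems with probability at least $0.65$ and $k$-spread systems with probability at most $0.01$.*

The reduction secret-shares the class label among the slots and lets each key add noise to the columns that carry it. A selection that meets few slots learns almost nothing. A selection that meets many slots collects too much noise, unless its columns share most of their keys.

**Theorem 4 (Sharp Lower Bound).** *The statement of Theorem 1(II) holds for every $\beta\in(0,1/3)$, even for binary data. In particular, under Assumption 1, no algorithm of running time $\mathrm{poly}(n,D)$ is $n$-successful for $n=\lceil\exp(d^\beta)\rceil$ with $\beta<1/3$.*

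A worst-case assumption gives the same form of bound with a larger coefficient of $\beta$. The randomized exponential time hypothesis (ETH) states that 3-SAT with $N$ clauses has no randomized algorithm of running time $2^{o(N)}$ [25].

**Theorem 5 (Lower Bound under ETH).** *Assume randomized ETH. There is an absolute constant $C$ such that, for every $\beta\in(0,1/C)$, no algorithm of running time $D^{d^{1-C\beta}}$ is $\lceil\exp(d^\beta)\rceil$-successful on $\mathcal P(D,d,1/20)$ for all large $d$ and all $D\ge d$.*

## 7. Conclusion

We showed that $n$ samples reduce the exponent of exhaustive search for Gaussian kernel variable selection by a factor of about $\log^2n$. Under the noisy XOR assumption, no polynomially larger saving is possible. The bounds match for $\log n\le d^{1/4}$. Whether the same law continues up to $\log n=d^{1/3}$, where reading the data becomes the bottleneck, remains open.

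The results are asymptotic, and Algorithm 1 is not intended for practical use. The lower bounds concern the mean and signal-to-noise ratio of the MMD statistic of a selected Gaussian kernel. They do not cover tests of other kinds.

# Supplementary Material

## EC.1 Proofs of Technical Results in Section 4

Throughout, we use $e^{-\ell}\le\gamma/(200M)$, $1+2d\le e^\ell$ and $\ell\ge6$.

**Proof of Lemma 1.** Consider the potential
$$\Phi(u)=\|u\|_1-\sum_{c\in S}\log u_c.$$
Initially $\Phi\le1+d\log M\le d\ell$. Since $\log z\le z/2$, we always have $\Phi\ge\|u\|_1/2\ge0$. Hence (C1) holds as long as $\Phi$ has not increased.

Suppose (C2) fails, and write $\bar B=\sum_{c\in S}\xi_c$. Since $\kappa_S\le e^{-\bar B}$,
$$P(Y>L,\ \bar B\le L/4)\ge\gamma/4-e^{-L/4}\ge\gamma/8.$$
We have $-\log(1-z/2)\le z$ on $[0,1]$. So a row move at such a row changes $\Phi$ by at most $-Y/2+\bar B\le-L/4$. The algorithm makes such a move with probability at least $\gamma/24\ge e^{-\ell}$.

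Suppose (C3) fails at $\mathbf c$, and let $g_c=\min\{1,A_c(\mathbf c)\}$. Each sum $\sum_cu_c\rho_c(\mathbf c_{\le i})$ is either zero or an average of $Y$ over $E$. Thus $\sum_cu_cg_c\le32tL$. Since $\log(1+z)\ge z/2$ on $[0,1]$, the path move at $\mathbf c$ changes $\Phi$ by at most $32tL-64tL=-32tL$. The algorithm makes this move with probability $M^{-(t-1)}/3\ge e^{-t\ell}$.

In either case there is $j\in\{1,t\}$ such that, with probability at least $e^{-j\ell}$, the next move lowers $\Phi$ by at least $jL/4$. Along any sequence of such moves, the values of $j$ sum to at most $4d\ell/L<d$. So with probability at least $\exp(-4d\ell^2/L)$, the algorithm reaches a vector satisfying (C1)–(C3). It then leaves the loop with probability $1/3$. ∎

**Proof of Lemma 2.** Given a row, draw independent bits $b_c\sim\mathrm{Bernoulli}(\xi_c)$ for $c\in S$. Let
$$B=\sum_{c\in S}b_c,\qquad Z_T=\prod_{c\in T}(1-b_c)\quad(T\subseteq S).$$
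The conditional mean of $Z_T$ given the row is $\kappa_T$, and $Z_TZ_{T'}=Z_{T\cup T'}$. By Jensen's inequality, it suffices to approximate $Z_S$ by a combination of the $Z_T$ with deterministic coefficients.

Set $m=r\ell$ and $p=2\ell^2/r$. Independently of the row and the bits, give each $c\in S$ a uniform label $U_c\in[0,1]$, and let $S'=\{c:U_c<p\}$. The labels will be fixed in Step 4.

*Step 1: a damped Chebyshev polynomial.* Let $\mathsf C_m$ be the Chebyshev polynomial of degree $m$, and put
$$Q(z)=\frac{\mathsf C_m\big(1+2(1-z)/L\big)}{\mathsf C_m(1+2/L)}=\prod_{i=1}^m\Big(1-\frac z{z_i}\Big).$$
The roots $z_i$ lie in $[1,L+1]$, and the denominator is at least $\frac12(1+2/r)^m\ge\frac12e^\ell$. Therefore $|Q|\le2e^{-\ell}$ on $[1,L]$, and $|Q|\le d^m\le e^{m\ell}$ on $[0,d]$.

For $z>L$ we have $(1-p)^z\le e^{-pL}=e^{-2m\ell}$. Also, $Q(0)=1$, and the mean of $Z_{S'}$ over the labels is $(1-p)^B$. It follows that, for every value of the bits,
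$$\mathbb E_U\,|Z_S-Q(B)Z_{S'}|\le2e^{-\ell}.\tag{2}$$

*Step 2: admissible sequences have small mass.* Define
$$N(\mathbf c)=\{c\in S:A_c(\mathbf c)>1\}.$$
This set grows when $\mathbf c$ is extended. By (C3), $|N(\mathbf c)|\le128tL$ whenever $\mathbf c$ has length less than $t$.

Call a sequence $\mathbf c$ of distinct elements of $S$ *admissible* if $c_{i+1}\notin N(\mathbf c_{\le i})$ for all $i\ge0$. Write $b_{\mathbf c}=\prod_ib_{c_i}$. We claim that
$$\sum_{\substack{\mathbf c\text{ admissible}\\|\mathbf c|=t}}\mathbb E[1_E\,b_{\mathbf c}]\le(128L)^t.\tag{3}$$

For such a sequence and $0\le i<t$, let
$$\lambda_i=\sum_{c\in S\setminus N(\mathbf c_{\le i})}\rho_c(\mathbf c_{\le i}).$$
A fixed column $c$ contributes to $\lambda_i$ only while its running total $A_c(\mathbf c_{\le i})$ is at most $1$. Its whole contribution is thus at most $\min\{1,A_c(\mathbf c_{\le t-1})\}$. By (C3), $\sum_i\lambda_i\le128tL$, and the AM–GM inequality gives $\prod_i\lambda_i\le(128L)^t$. Each nonzero term of (3) therefore satisfies
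$$\mathbb E[1_E\,b_{\mathbf c}]=P(E)\prod_{i<t}\rho_{c_{i+1}}(\mathbf c_{\le i})\le(128L)^t\prod_{i<t}\frac{\rho_{c_{i+1}}(\mathbf c_{\le i})}{\lambda_i}.$$
Since $\lambda_i$ depends only on $\mathbf c_{\le i}$, the ratios are transition probabilities of a random sequence. Their products sum to at most $1$, which proves (3).

*Step 3: expanding $Z_{S'}$.* Call an admissible sequence a *branch* if $p>U_{c_1}>\dots>U_{c_s}$. For a branch of length $s$, with the convention $U_{c_0}=p$, let
$$V(\mathbf c)=\{c\in S\setminus N(\mathbf c):U_c<U_{c_s}\}.$$
The branches that extend $\mathbf c$ by one element are exactly the sequences $\mathbf cc$ with $c\in V(\mathbf c)$. Define the *kept sets* by $R(\emptyset)=S'\cap N(\emptyset)$ and
$$R(\mathbf cc)=R(\mathbf c)\cup\{c'\in V(\mathbf c)\cap N(\mathbf cc):U_{c'}<U_c\}.$$
Then $R(\mathbf c)\subseteq S'\cap N(\mathbf c)$ and $S'=R(\emptyset)\cup V(\emptyset)$. Moreover,
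$$R(\mathbf c)\cup\{c'\in V(\mathbf c):U_{c'}<U_c\}=R(\mathbf cc)\cup V(\mathbf cc).$$

For any set $V\subseteq S$, splitting according to the nonzero bit of smallest label gives
$$Z_V=1-\sum_{c\in V}b_c\,Z_{\{c'\in V:\,U_{c'}<U_c\}}.$$
Hence $X(\mathbf c):=b_{\mathbf c}Z_{R(\mathbf c)\cup V(\mathbf c)}$ satisfies
$$X(\mathbf c)=b_{\mathbf c}Z_{R(\mathbf c)}-\sum_{c\in V(\mathbf c)}X(\mathbf cc).$$
Start from $X(\emptyset)=Z_{S'}$ and iterate to depth $t$. This yields
$$|Z_{S'}-\Pi|\le\sum_{\substack{\text{branches}\\|\mathbf c|=t}}b_{\mathbf c},\qquad\text{where}\quad\Pi=\sum_{\substack{\text{branches}\\|\mathbf c|<t}}(-1)^{|\mathbf c|}\,b_{\mathbf c}Z_{R(\mathbf c)}.$$

Admissibility does not depend on the labels, and an admissible sequence of length $t$ is a branch with probability $p^t/t!$. Note that $128Lp/t=2/15<e^{-2}$. By (3),
$$\mathbb E_U\,\mathbb E\big[1_E\,|Z_{S'}-\Pi|\big]\le(128eLp/t)^t\le e^{-t}.$$
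Combining this with (2) and $|Q(B)|\le e^{m\ell}$ gives
$$\mathbb E_U\,\mathbb E\big[1_E\,|Z_S-Q(B)\Pi|\big]\le2e^{-\ell}+e^{m\ell-t}\le3e^{-\ell}.\tag{4}$$

*Step 4: fixing the labels.* For each sequence in $S$ of length less than $t$, the count $|S'\cap N(\mathbf c)|$ is binomial with mean at most $128tLp=2t^2/15$. It exceeds $t^2$ with probability at most $e^{-t^2}$. There are at most $e^{t\ell}$ such sequences. So with probability at least $3/4$, every kept set in $\Pi$ has size at most $t^2$.

By (4) and Markov's inequality, the approximation error is at most $12e^{-\ell}\le\gamma/8$ with probability at least $3/4$. Fix labels for which both events occur.

Now substitute $b_c=1-Z_{\{c\}}$. Then $\Pi$ becomes a combination of products $Z_T$ with $|T|\le t+t^2$ and total absolute coefficient at most $(1+2d)^t$. Likewise, $Q(B)$ becomes such a combination with $|T|\le m$ and total absolute coefficient at most $(1+2d)^m$. Since $m<t$, the product $Q(B)\Pi$ has the required form. ∎

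**Proof of Theorem 2.** Suppose $u$ satisfies (C1)–(C3), and take $G$ from Lemma 2. Let $m'=2t\ell=8\theta L$ and define the soft threshold
$$\phi=\mathbb P\big(\mathrm{Poisson}(\theta Y)\le m'\big)=e^{-\theta Y}\sum_{i=0}^{m'}\frac{(\theta Y)^i}{i!}.$$
Where $Y\le L$, we have $1-\phi\le(e/8)^{m'}\le e^{-m'}$. Outside $E$, we have $\phi\le2^{m'}e^{-\theta Y/2}\le e^{-m'}$. Since $|G|\le e^{m'-\ell}$ everywhere, (C2) and Lemma 2 give
$$\begin{aligned}|\mathbb E[\psi\phi G]|&\ge|F(S)|-\mathbb E[(1-\phi)\kappa_S]-\mathbb E\big[\phi\,|\kappa_S-G|\big]\\&\ge\gamma-\Big(\frac\gamma4+e^{-m'}\Big)-\Big(\frac\gamma8+2e^{-\ell}\Big)\ge\frac\gamma2.\end{aligned}$$

By (C1), $\theta\|u\|_1\le960\,d\ell^4/r\le d/100$. Expand the powers of $Y=\sum_cu_c(1-\kappa_c)$ in $\phi$. This writes $\phi G$ as $e^{-\theta Y}$ times a combination of products $\kappa_T$. The multisets $T$ have size at most $2t^2+m'\le3t^2$, and the total absolute coefficient is at most $(1+d)^{m'}e^{m'}\le e^{2t\ell^2+2t\ell}$. One of these multisets therefore satisfies
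$$\big|\mathbb E[\psi\,e^{-\theta Y}\kappa_T]\big|\ge\frac\gamma2\,e^{-2t\ell^2-2t\ell}\ge4e^{-3t\ell^2}\ge4e^{-k},$$
where the last step uses $3t\ell^2=5760\,r\ell^4\le k$.

For the multiset $J$ of Step 3, we have $\mathbb E_J\kappa_J=e^{-\theta Y}$. Thus $\mathbb E_J|F(J+T)|\ge4e^{-k}$. Since $|F|\le1$, it follows that $|F(J+T)|\ge e^{-k}$ with probability at least $3e^{-k}$.

For the size constraint, $\mathbb P(|J|\ge d/2)\le(e/50)^{d/2}\le e^{-k}$, and $|T|\le3t^2\le k^2\le d/2$. Finally, Step 4 draws this particular $T$ with probability at least $e^{-3t^2\ell}\ge e^{-k^2}$.

Together with Lemma 1, one trial succeeds with probability at least
$$\tfrac13\exp\big(-4d\ell^2/r^2-k^2-k\big)\ge\exp\big(-\ell^{O(1)}d/k^2\big),$$
because $k^2\le d/k^2$. A trial costs $|\Omega|\,\mathrm{poly}(M)$ operations. Taking the number of trials to be $2d$ times the reciprocal of this probability completes the proof. ∎

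## EC.2 Proofs of Technical Results in Section 5

**Proof of Theorem 3.** We first discretize the weights. Let $\epsilon'=\epsilon/24$, and take $w\in\mathcal W_d$ with $\Delta(w)\ge\epsilon$. Modify $w$ in three steps.

1. Set the weights below $\epsilon'/(d\,4^{D+1})$ to zero.
2. Cap the weights at $\log(d/\epsilon')$.
3. Round the nonzero weights down to powers of $1+\epsilon'$.

Each step changes $K_w$ by at most $\epsilon'$ on the data domain. The first uses the bound on the entries, the second their integrality, and the third the inequality $e^{-z}-e^{-(1+\epsilon')z}\le\epsilon'$. Hence $\Delta$ changes by at most $12\epsilon'=\epsilon/2$.

Let the columns be the pairs $(s,v)$, where $s\in[D]$ and $v$ is one of the possible rounded weights. There are $M=(D/\epsilon)^{O(1)}$ of them. Let $P$ be uniform on the $4n^2$ ordered pairs $(x,x')$ from the pooled training sample. Put $\psi=1$ if both points come from the same sample and $\psi=-1$ otherwise, and set
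$$\kappa_{(s,v)}(x,x')=\exp\big(-v(x^{(s)}-x'^{(s)})^2\big).$$
A multiset $T$ of at most $d$ columns defines $w_T\in\mathcal W_d$ by adding weights. For the empirical measures $\mu_n,\nu_n$,
$$4F(T)=\mathrm{MMD}^2(\mu_n,\nu_n;K_{w_T}).$$

For a fixed kernel with unit diagonal, $\mathrm{MMD}(\mu_n,\mu)$ has mean at most $n^{-1/2}$ and changes by at most $2/n$ when one sample changes. The same holds for $\nu$. Apply McDiarmid's inequality and a union bound over the at most $(M+1)^d$ multisets. With $n=O(e^kd\log M)$ and probability at least $1-e^{-2d}$,
$$\Big|2\sqrt{F(T)}-\sqrt{\Delta(w_T)}\Big|\le\tfrac12e^{-k/2}\le\tfrac18\sqrt\epsilon\qquad\text{for all }|T|\le d.$$

On this event, the rounded $w$ corresponds to a set $S$ with $F(S)\ge\epsilon/16$. Theorem 2 with $\gamma=\epsilon/16$ returns $T$ with $F(T)\ge e^{-k}$, and then $\Delta(w_T)\ge e^{-k}$. The factor $|\Omega|=4n^2$ is absorbed in the running time.

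These inequalities leave room to round each $\kappa_c$ to a rational within $e^{-2k}/d$. The vector $u$ then has polynomial bit length, so the time bound also holds for bit operations. ∎

**Proof of Corollary 1.** For large $d$, the training sample size in Theorem 3 is at most $n$, and $e^{-k}\ge n^{-1/2}$. Condition on $\hat w$. Under the null hypothesis, (1) bounds the variance by $16/n^2$, so Chebyshev's inequality gives level $\alpha$. If $\Delta(\hat w)\ge n^{-1/2}$, then (1) gives $\mathrm{SNR}_n(\hat w)=\Omega(n^{1/4})$, and the threshold is at most $\Delta(\hat w)/2$ for large $n$. Chebyshev's inequality then bounds the type-II error by $O(n^{-1/2})+e^{-d}=O(n^{-1/2})$. ∎

## EC.3 Proofs of Technical Results in Section 6

By [17], approximating the conjunction of $N$ bits within $1/3$ requires degree $\Omega(\sqrt N)$. Linear programming duality [18] turns this into the following statement. There is an absolute integer $c_0$ such that, for each $k$, two distributions $\pi_0,\pi_1$ on $\{0,1\}^{c_0k^2}$ have the same marginals on every $k$ coordinates and satisfy
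$$\pi_0(\mathbf 0)-\pi_1(\mathbf 0)\ge2/3.$$
They can be symmetrized, so a linear program of size $\mathrm{poly}(k)$ finds them. We set $C_0=8c_0$.

**Proof of Proposition 1.** Given a keyed system, define $\mu'$ on $\{0,1\}^D$ as follows.

1. Draw $c_0k^2$ bits, called shares, from $\pi_0$. Send each share to an independent uniform slot. The bit of a slot is the OR of its shares, or $0$ if it has none.
2. For each key $v$, draw an independent bit $\zeta_v\sim\mathrm{Bernoulli}(\mathrm{wt}(v)/2)$.
3. The value of a column is the XOR of its slot's bit and the bits of its keys.

Define $\nu'$ in the same way from $\pi_1$, and let
$$\mu=\tfrac12\mu'+\tfrac14\delta_{\mathbf 0}+\tfrac14\delta_{\mathbf 1},\qquad\nu=\tfrac12\nu'+\tfrac14\delta_{\mathbf 0}+\tfrac14\delta_{\mathbf 1}.$$

For $w\ne0$, let $T$ contain each column $c$ independently with probability $1-e^{-w^{(c)}}$. On binary data, $K_w(x,y)$ is the probability that $x$ and $y$ agree on $T$. Put $\tau=\mathbb P(T\ne\emptyset)=1-e^{-\|w\|_1}$. Then
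$$\bar\Delta(w):=\frac{\Delta(w)}\tau=\frac14\,\mathbb E\Big[\|\mu'_T-\nu'_T\|_2^2\ \Big|\ T\ne\emptyset\Big].\tag{5}$$

*Tight systems.* Take $S$ from Definition 3. With probability at least $9/10$, all its key bits vanish. In that case the columns of $S$ are all zero exactly when all shares are zero. Hence
$$\mu'_S(\mathbf 0)-\nu'_S(\mathbf 0)\ge\tfrac9{10}\cdot\tfrac23-\tfrac1{10}=\tfrac12.$$
As the weights on $S$ tend to infinity, with all other weights zero, $\Delta(w)$ tends to at least $1/16$. So $(\mu,\nu)\in\mathcal P(D,d,1/20)$.

*Spread systems.* We show that $\|\mu'_T-\nu'_T\|_\infty\le e^{-k}$ for every $T$.

Suppose first that $T$ meets fewer than $d/(C_0k)$ slots. The number of shares sent to those slots is binomial with mean at most $k/8$. It reaches $k$ with probability at most $(e/8)^k\le e^{-k}$. Conditional on any other placement of the shares, the two marginals coincide. This gives the claim in this case.

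Otherwise $\mathrm{wt}(T)\ge4k$. Condition on the slot bits, and reveal the columns of $T$ one at a time together with their key bits. Let $s_i\le1$ be the weight of the keys that first appear at the $i$-th column. Given the past, either value of this column has probability at most $(1+e^{-s_i})/2\le e^{-s_i/4}$. So every atom of $\mu'_T$ and of $\nu'_T$ is at most $e^{-\mathrm{wt}(T)/4}\le e^{-k}$, which again gives the claim.

Thus $\|\mu'_T-\nu'_T\|_2^2\le2e^{-k}$. By (5), $\bar\Delta(w)\le e^{-k}\le1/(32n)$ for every $w\ne0$.

*The distinguisher.* If $x_1=x_2=\mathbf 0$ and $y_1=y_2=\mathbf 1$, then $H_{12}=2\tau$. If all four points equal $\mathbf 0$, then $H_{12}=0$. Each event has probability at least $1/256$, so $\mathrm{Var}(H_{12})\ge\tau^2/128$. By (1),
$$\mathrm{SNR}_n(w)\le8n\,\bar\Delta(w).$$
Since also $\Delta\le\bar\Delta$, either criterion in Definition 2 implies $\bar\Delta(w)\ge1/(8n)$.

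Run the selection algorithm for time $\mathsf T$ on simulated samples, and reject unless it returns a nonzero $w$. The quantity $\bar\Delta(w)$ is the mean of the bounded variable
$$1\{x_T=x'_T\}+1\{y_T=y'_T\}-2\cdot1\{x_T=y_T\},$$
where $x,x'\sim\mu$ and $y,y'\sim\nu$ are independent and $T$ is conditioned to be nonempty. So $O(n^2)$ simulations estimate it within $1/(32n)$ with probability at least $0.99$. Accept if the estimate exceeds $1/(16n)$. Tight systems are accepted with probability at least $\frac23\cdot0.99>0.65$, and spread systems with probability at most $0.01$. ∎

**Proof of Theorem 4.** Since $\beta<1/3$, we can choose $\delta>0$ with
$$\max\{\beta,\ 1-2\beta-\eta\}<(1-\delta)(1-2\beta).\tag{6}$$
Let $a$ be the arity given by Assumption 1 for this $\delta$. For large $q$, set $d=\lceil(2000\,C_0q)^{1/(1-2\beta)}\rceil$. Then $d\le q^3$. Also $k=\lceil\log(32n)\rceil\le2d^\beta$, and therefore
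$$d\ge500\,C_0k^2q.\tag{7}$$

Let $h=\lceil50a\log d\rceil$. Take subsets $I_1,\dots,I_d$ as in Assumption 1, with $h$ independent vectors of attached bits. Thus subset $j$ carries a string $g_j\in\{0,1\}^h$. We build a keyed system with one slot per subset.

- The keys are the pairs $(i,\alpha)\in[q]\times\{0,1\}^h$, each of weight $1/(5q)$.
- Slot $j$ has a column for each tuple $(\alpha_i)_{i\in I_j}$ whose XOR is within Hamming distance $h/4$ of $g_j$. This column carries the keys $(i,\alpha_i)$.

There are at most $d2^{ah}\le d^A$ columns, for an integer $A$ that depends only on $a$. We duplicate columns until there are exactly $d^A$, which affects neither property in Definition 3.

Suppose all $h$ vectors are planted, with independent secrets and noise. Let $\alpha_i$ list the $i$-th bits of the secrets. By Hoeffding's inequality, these strings give a column in every slot, except with probability $de^{-0.045h}=o(1)$. Those columns use at most $q$ keys, so the system is tight.

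Suppose all $h$ vectors are uniform. Let $V=20kq$ and $s=\lceil d/(C_0k)\rceil$. By (7), $V\le d$ and $s\ge25V$. If the system is not $k$-spread, then some set of $V$ keys covers a column in each of $s$ slots.

Fix the subsets $I_j$ and a set of $V$ keys. It covers a column of slot $j$ only if $g_j$ is within distance $h/4$ of one of at most $V^a$ strings. This has probability at most $V^ae^{-h/8}\le e^{-h/10}$, independently over $j$. A union bound shows that the system fails to be $k$-spread with probability at most
$$(q2^h)^V\,d^s\,e^{-hs/10}\le\exp(hV-0.08\,hs)\le e^{-hV}=o(1).$$

Now assume an $n$-successful algorithm of running time $\exp(d^{1-2\beta-\eta})$ exists. By Proposition 1, we can distinguish $h$ planted vectors from $h$ uniform vectors with advantage at least $1/2$.

Given one instance from Assumption 1, keep its first $d$ subsets and place their bits at a uniformly random position among the $h$ vectors. Fill the earlier positions with freshly planted vectors and the later ones with uniform vectors. By telescoping, the advantage is at least $1/(2h)>1/\log^2q$. By (6), the running time is below $\exp(q^{1-\delta})$ for large $q$. This contradicts Assumption 1.

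For the last claim, $\mathrm{poly}(n,d^A)=\exp(O(d^\beta))$, so it suffices to take $\eta<1-3\beta$. ∎

**Proof of Theorem 5.** We use the theorem of Moshkovitz and Raz [26]. There is a constant $C_1\ge1$ with the following property. For every soundness $\varsigma=\varsigma(N)\le1/2$, 3-SAT with $N$ clauses reduces to label cover with at most $N^{1+o(1)}\varsigma^{-C_1}$ edges and alphabets of size at most $\exp(\varsigma^{-C_1})$. The reduction takes time polynomial in these quantities. Satisfiable formulas give satisfiable instances. For unsatisfiable formulas, every labeling satisfies at most a $\varsigma$ fraction of the edges.

Let $C=23C_1+2$ and $\varsigma=N^{-11\beta}$. Let the $d$ edges be the slots, replicating all edges equally if necessary so that $d\ge N$. For large $N$ we have $d\le N^{1+12C_1\beta}\le N^2$, and hence $k\le2N^{2\beta}$.

The columns of a slot are the pairs of labels that satisfy its edge, so $\log D=O(N^{11C_1\beta})$. Each column carries two keys of the form (vertex, label). A key at vertex $v$ has weight $\deg(v)/(10d)$. A satisfying labeling has total weight $1/5$, so satisfiable formulas give tight systems.

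Conversely, suppose $T$ meets at least $d/(C_0k)$ slots and $\mathrm{wt}(T)<4k$. Let $\Lambda_v$ be the number of labels that $T$ uses at $v$. Then $\sum_v\deg(v)\Lambda_v<40kd$. So at most $d/(2C_0k)$ edges have an endpoint with $\Lambda_v>80C_0k^2$. Give each vertex a uniformly random label among those that $T$ uses there. The expected fraction of satisfied edges is at least
$$\frac1{2C_0k}\cdot\frac1{(80C_0k^2)^2}=\Omega(N^{-10\beta})>\varsigma.$$
Hence unsatisfiable formulas give $k$-spread systems.

If the algorithm in the statement existed, Proposition 1 would decide 3-SAT in randomized time
$$\exp\big(O(d^{1-C\beta}\log D+d^\beta)\big)\le\exp\big(O(N^{1-2\beta}+N^{2\beta})\big)=2^{o(N)}.$$
This contradicts randomized ETH. ∎
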